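# Diffusion Models on Curved Data: Log-Domain Smoothing is Curvature Seeking

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing the empirical score of a diffusion model keeps its samples near the data manifold. We ask where on the manifold they go, and find the limiting law of the log-domain smoothed density of Farghly et al. (2025). With a Gaussian kernel of width $h$, noise level $\sigma$ and abundant data, this law is the data distribution tilted by $\exp(h^4|\mathrm{II}|^2/4\sigma^2)$, where $\mathrm{II}$ is the second fundamental form. As the noise is removed, the density collapses onto the most curved points of the manifold. A finite sample adds a second explicit tilt, towards the modes. The reverse SDE without corrector steps is also drawn to curvature, but exponentially more slowly: it follows the gradient flow of $|\mathrm{II}|^2/4$ for time $h^4\log(1/\sigma^2)$. Finally, no data-independent convolution kernel and stopping time let the smoothed density beat the Wasserstein rate $N^{-1/d}$, even when the target is one of two known distributions. In intrinsic dimension $d\ge3$, this is the rate of the training set itself.

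## 1 Introduction: Smoothing, curvature and the allocation of mass

A diffusion model generates data by reversing a noising process, which we take to be $\mathrm dX_t=\sqrt2\,\mathrm dB_t$ in $\mathbb R^D$. Given independent samples $x_1,\dots,x_N$ from $\mu$, with empirical measure $\hat\mu$, the noised empirical density is $\hat p_t=\hat\mu*\mathcal N(0,2tI)$. Reversal with its score returns the training set, so generalisation requires regularisation.

One model of this regularisation is convolution with a probability kernel $k$. Write $k*f(x)=\int f(x+\zeta)\,k(\mathrm d\zeta)$. The sampler becomes

$$\mathrm dY_t=2\,k*\nabla\log\hat p_{T-t}(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad 0\le t\le T-\epsilon. \tag{1}$$

Langevin corrector steps at the stopping time $\epsilon$ equilibrate to the *log-domain smoothed density*

$$\hat p^k_\epsilon\propto\exp(k*\log\hat p_\epsilon). \tag{2}$$

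Farghly et al. (2025) use (2) to model the generated distribution. For data on a manifold $\mathcal M$, they show that it is close to the density obtained from a kernel that smooths only parallel to $\mathcal M$. They also bound its distance from $\mathcal M$, and compare its value at a point of $\mathcal M$ with its value at the nearest training point.

These results do not compare the masses of distant regions. We therefore ask: **how does log-domain smoothing divide its mass between different parts of the manifold?**

One might expect a narrow kernel to preserve the proportions of $\mu$. In general it does not. Theorem 3.3 identifies the distortion, Theorem 3.6 gives its statistical cost for arbitrary kernels, and Theorem 4.1 shows how it arises in (1).

## 2 Smoothing tilts the floor of the energy valley

This section gives intuition. Let $d=\dim\mathcal M$, $\sigma^2=2\epsilon$ and $\eta=\operatorname{dist}(\cdot,\mathcal M)^2$. With abundant data, the leading term of $\log\hat p_\epsilon$ is $-\eta/2\sigma^2$. The energy $\eta$ has a valley along $\mathcal M$ whose floor is exactly level. This allows the data density, a lower-order term, to decide where the mass goes.

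### 2.1 Curvature lowers the floor

Smoothing replaces $\eta$ by $k*\eta$. For an affine subspace and a centred kernel, this only adds a constant. Consider instead a planar circle of radius $R$, with $k=\mathcal N(0,h^2I)$. At distance $R+v$ from the centre, Lemma B.1 gives

$$k*\eta=h^2+\Big(v+\frac{h^2}{2R}\Big)^2-\frac{h^4}{2R^2}+O(h^2v^2+h^6).$$

The valley moves inwards, and it is deeper for a tighter circle. On a single circle, normalisation removes the change of depth. On an ellipse the depth varies, and its variation is divided by $\sigma^2$. Curvature should therefore compete with the data density once $\sigma\approx h^2$.

The manifold-adapted kernel of Farghly et al. places its mass at squared distance $k*\eta(x)$ from $\mathcal M$. Both densities in their comparison thus contain the factor $\exp(-k*\eta/2\sigma^2)$, which cancels from the ratio. This is why the comparison does not reveal the effect.

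### 2.2 Gaps between samples raise the floor

When $\sigma$ is below the sample spacing, the energy is approximately the squared distance to the training set. Where the data density is $p$, this exceeds $\eta$ by an amount of order $(Np)^{-2/d}$. Smoothing removes the fluctuations of this excess but keeps its mean. Sparse regions therefore pay a penalty of order $N^{-2/d}/\sigma^2$ in the exponent.

## 3 The limit law of log-domain smoothing

### 3.1 Setting and main result

**Assumption 3.1.** $\mathcal M\subset\mathbb R^D$ is a smooth, compact, connected submanifold without boundary, of dimension $1\le d<D$. The measure $\mu$ has a continuous positive density $p$ with respect to volume on $\mathcal M$.

**Assumption 3.2.** $k=\operatorname{law}(h\xi)$, where $\xi$ has a fixed, bounded, rotation-invariant density, with $\mathbb E\xi\xi^\top=I$ and $\mathbb E|\xi|^6<\infty$.

Let $\mathrm{II}$ be the second fundamental form, $|\mathrm{II}|$ its Hilbert–Schmidt norm, and $H=\operatorname{tr}\mathrm{II}$. With $\kappa=\mathbb E\xi_1^2\xi_2^2$, define the *curvature potential*

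$$V=\frac\kappa4|\mathrm{II}|^2+\frac{1-\kappa}8|H|^2 .$$

For the Gaussian kernel, $V=|\mathrm{II}|^2/4$. The effect of sampling is described by

$$\psi(u)=\mathbb E\log\sum_{z\in\mathcal P_u}e^{-|z|^2/2},$$

where $\mathcal P_u$ is a Poisson process of intensity $u$ on $\mathbb R^d$. Let $\omega_d$ be the volume of the unit ball in $\mathbb R^d$, and put $c_d=\frac12\Gamma(1+2/d)\,\omega_d^{-2/d}$. Appendix B.2 shows that $\psi(u)-\log u$ is continuous and strictly increasing, and that

$$\psi(u)\sim-c_du^{-2/d}\quad(u\to0),\qquad \psi(u)-\log u\to\tfrac d2\log2\pi\quad(u\to\infty). \tag{3}$$

Write $\Pi$ for the nearest-point projection onto $\mathcal M$, and $\mathcal M_{\le s}$ for the set of points within distance $s$ of $\mathcal M$. We let $h$ and $\sigma$ depend on $N$, with the kernel wider than both the noise level and the sample spacing.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, let $N\to\infty$ and $h\to0$, with $\max\{\sigma,N^{-1/d}\}\le h^{1+a}$ for a fixed $a>0$. Then $\hat p^k_\epsilon(\mathcal M_{\le h})\to1$ in probability.*

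*Let $f$ be the density of $\Pi Y$, where $Y\sim\hat p^k_\epsilon(\,\cdot\mid\mathcal M_{\le h})$. There are random constants $C_N$ such that, uniformly in $z\in\mathcal M$,*

$$\log f(z)=\psi\big(N\sigma^dp(z)\big)+\frac{h^4}{\sigma^2}V(z)+C_N+o_{\mathbb P}(\Lambda),\qquad \Lambda:=1+\frac{h^4+N^{-2/d}}{\sigma^2}.$$

### 3.2 Consistency, tilting and collapse

The theorem determines a phase diagram. Convergence of random measures below means weak convergence in probability.

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that $h^4/\sigma^2\to\beta$ and $N\sigma^d\to\lambda$, with $\beta,\lambda\in[0,\infty]$.*

1. *If $\beta<\infty$ and $\lambda>0$, then $\hat p^k_\epsilon$ converges to the law on $\mathcal M$ with density proportional to $e^{\psi(\lambda p)+\beta V}$. For $\lambda=\infty$, this is to be read as $p\,e^{\beta V}$.*
2. *Suppose that $\beta=\infty$ or $\lambda=0$, and that $h^4/(h^4+N^{-2/d})\to\gamma$. Then $\hat p^k_\epsilon(O)\to1$ in probability, for every neighbourhood $O\subset\mathbb R^D$ of the set of maximisers of*
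$$\gamma V-(1-\gamma)c_d\,p^{-2/d}.$$
3. *If $V$ is not constant, then $\hat p^k_\epsilon\to\mu$ for every density $p$ if and only if $h^2+N^{-1/d}=o(\sigma)$.*

Part 3 measures what the log-domain buys. The kernel may be much wider than the noise level, but it must be narrower than the square root of that level. No width in this regime allows the noise to fall to the sample spacing.

The main theorem of Farghly et al. applies to a fixed narrow kernel, small $\epsilon$ and large $N$. In that limit the density collapses.

**Corollary 3.5.** *Under Assumptions 3.1 and 3.2, let $O\subset\mathbb R^D$ be a neighbourhood of $\operatorname{argmax}V$. For every sufficiently small fixed $h$, we have $\hat p^k_\epsilon(O)\to1$ in probability as $\epsilon\to0$ and $N\to\infty$, at any relative speed.*

For a planar curve, $V$ is $(1+\kappa)/8$ times the squared curvature. On an ellipse, all the mass therefore goes to the tips, whatever the data density. The circle is the only closed planar curve with constant $V$.

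More generally, suppose that $V$ is constant on a hypersurface for two kernels with different $\kappa$, such as the Gaussian and the uniform law on a ball. Then $|H|$ is constant. A closed connected embedded hypersurface of constant mean curvature is a round sphere (Alexandrov, 1962), so every other hypersurface is tilted by at least one of the two kernels.

### 3.3 No convolution kernel beats memorisation

Farghly et al. leave open whether log-domain smoothing alone can give optimal generalisation bounds. To address this we drop Assumption 3.2. The kernel may now be anisotropic, singular, uncentred or spread over many scales. It may be chosen with knowledge of $\mathcal M$ and of both candidate densities.

**Theorem 3.6.** *Let $\mu_0\ne\mu_1$ satisfy Assumption 3.1 on the same manifold, and let $K_0<\infty$. There is $c>0$ such that the following holds for all large $N$. For every $\epsilon>0$ and every probability measure $k$ with $\int|\zeta|^2k(\mathrm d\zeta)\le K_0$,*

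$$\max_{j\in\{0,1\}}\ \mathbb P_{\mu_j^{\otimes N}}\Big(W_1(\hat p^k_\epsilon,\mu_j)\ge cN^{-1/d}\Big)\ge c .$$

For $d\ge3$ this rate is sharp. It is attained by the empirical measure (Dudley, 1969), and hence by $k=\delta_0$ with $\sigma\le N^{-1/d}$. The minimax rate for $\alpha$-smooth densities bounded below is the faster $N^{-(\alpha+1)/(2\alpha+d)}$ (Divol, 2022). For the density (2) with such kernels, the answer to the open question is therefore negative.

The proof rests on two incompatible requirements. The density (2) is always at least of order $\sigma$ thick, so beating $N^{-1/d}$ requires $\sigma\ll N^{-1/d}$. At that noise level, the penalty of Section 2.2 diverges, and a kernel cannot cancel it for two different densities.

## 4 Revisiting the sampler: curvature ascent in logarithmic time

We now ask whether the attraction to curvature survives without corrector steps. Let $\Phi_u$ be the flow of $\dot z=\nabla_{\mathcal M}V(z)$ on $\mathcal M$.

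**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, fix $T>0$ and start (1) from $\hat p_T$. Let $h\to0$, with $N\ge h^{-5d}$, $\epsilon\le h$ and*

$$h^4\log(1/\epsilon)\to L\in[0,\infty).$$

*Then the law of $Y_{T-\epsilon}$, given the data, converges to $(\Phi_L)_*\mu$.*

The same potential thus governs (1) and (2), on very different scales. The equilibrium density is distorted at $\epsilon\approx h^4$, whereas the SDE is distorted at $\log(1/\epsilon)\approx h^{-4}$.

For example, take $\epsilon=h^5$ and $N\ge h^{-5d}$. The uncorrected sampler converges to $\mu$. Running the corrector to equilibrium, with the same score, sends all of the mass to $\operatorname{argmax}V$.

## 5 Discussion

### 5.1 Related work

The closest work is Farghly et al. (2025). Scarvelis et al. (2025) show that smoothed scores generate barycentres of training points, and Chen (2025) analyses interpolation along a line. Gabriel et al. (2025) introduce (2) under the name LED-KDE. They factorise it on linear subspaces, where $V=0$, and bound the sampler's error there under a Gaussian approximation of the empirical score. Yao and Paulin (2026) point out that (2) need not be the endpoint law of (1). They illustrate its collapse towards the centre of a circle at large bandwidth, and correct it by moment matching. The collapse found here takes place along the manifold, at arbitrarily small bandwidth.

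X. Li et al. (2025) show that geometry enters the log-density at order $\sigma^{-2}$ and the data density at order one, so that an order-one score error can produce an arbitrary law on $\mathcal M$. Section 2 uses this separation of scales, and Theorem 3.3 determines which law smoothing produces. Curvature corrections to the unsmoothed score appear in R. Li and Yao (2026) and Rawal (2026). Upper bounds for neural diffusion models on manifolds include Tang and Yang (2024), Azangulov et al. (2024) and Fu et al. (2026). We know of no earlier limit law for (2) on curved manifolds, nor of a lower bound that is uniform over kernels.

Several of our tools are classical. The operator $f\mapsto\exp(k*\log f)$ appears in smoothed likelihood estimation (Eggermont and LaRiccia, 1995). Ambrosio and Mantegazza (1998) relate derivatives of $\eta$ to $\mathrm{II}$. Esedoğlu et al. (2010) generate mean curvature motion by convolving distance functions, which corresponds to the displacement of our valley; our results concern its depth. Local Poisson approximation on manifolds is developed by Penrose and Yukich (2013), and $2c_d$ is the random quantisation constant of Zador (1982).

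### 5.2 Limitations and further investigations

The results are asymptotic, with $\mathcal M$ and $D$ fixed. Kernels are independent of location and of the realised sample. Theorem 3.6 concerns (2) and gives no lower bound for the uncorrected sampler. Theorem 4.1 assumes enough data to suppress the sampling term, and we have not optimised that assumption. Whether trained networks inherit an attraction to curvature is a separate question.

### 5.3 Conclusion

Log-domain smoothing keeps mass near the manifold while moving it towards curved and densely sampled regions. Both effects have explicit potentials and sharp thresholds. Neither is visible for uniform data on a circle, so ellipses and non-uniform densities are more informative test cases.

## Appendix A. Notation and standard facts

Write $m=D-d$, $\rho=\operatorname{dist}(\cdot,\mathcal M)$, $F=k*\eta$ and $q=\hat p^k_\epsilon$. Let $\tau>0$ be the reach of $\mathcal M$. Where the nearest point is not unique, $\Pi$ is a measurable selection. Constants $c,C>0$ may change between lines and do not depend on $N$, $h$ or $\sigma$.

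For $x\in\mathcal M$ and $y\in\mathbb R^D$, put $Q_y(x)=|y-x|^2-\eta(y)\ge0$. We use two facts from Federer (1959, Theorem 4.8). First, $\Pi$ is 2-Lipschitz on $\mathcal M_{\le\tau/2}$. Second, $|\langle v,x-z\rangle|\le|v||x-z|^2/2\tau$ whenever $x,z\in\mathcal M$ and $v$ is normal at $z$. Hence

$$\big|Q_y(x)-|x-\Pi y|^2\big|\le\frac{\rho(y)}\tau\,|x-\Pi y|^2. \tag{4}$$

Uniformly in $z\in\mathcal M$, the volume of $\mathcal M\cap B(z,s)$ is $(1+o(1))\omega_ds^d$ as $s\to0$. It is at most $Cs^d$ for all $s$, and at least $cs^d$ for $s\le1$. Chernoff's inequality and a union bound over an $s/2$-net give, for $s\le1$,

$$\mathbb P\big(\text{some }B(z,s),\ z\in\mathcal M,\text{ has fewer than }cNs^d\text{ sample points}\big)\le Cs^{-d}e^{-cNs^d}. \tag{5}$$

The same bound holds for a Poisson process of intensity $N'\mu$ with $N'\ge N/2$.

We write points near $\mathcal M$ as $x=z+v$, with $z=\Pi x$. Let $P_z$ be the tangent projection, and define the shape operator by $\langle A_ve,e'\rangle=\langle\mathrm{II}(e,e'),v\rangle$. The standard formulae are

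$$\nabla\eta=2v,\qquad \mathrm D\Pi=(I-A_v)^{-1}P_z,\qquad \mathrm dx=\det(I-A_v)\,\mathrm dv\,\mathrm d\mathrm{vol}(z). \tag{6}$$

## Appendix B. Lemmata

### B.1 The smoothed squared distance

**Lemma B.1.** *Under Assumptions 3.1 and 3.2, put*

$$F_0=\eta+\tfrac{h^2}2\Delta\eta+\tfrac{\kappa h^4}8\Delta^2\eta,\qquad w=v-\tfrac{h^2}2H(z).$$

*On $\mathcal M_{\le\tau/4}$ we have $F=F_0+O(h^6)$ and $x-k*\Pi(x)=\frac12\nabla F_0(x)+O(h^6)$. Moreover,*

$$F_0=mh^2+|w|^2-2h^4V(z)+h^2R_2+h^4R_1, \tag{7}$$

*where $R_1,R_2$ are smooth, independent of $h$, and satisfy $R_j=O(|v|^j)$. In particular, for small $h$,*

$$F=mh^2+(1+O(h^2))|w|^2-2h^4V(z)+O(h^6)\quad\text{on }\mathcal M_{\le\tau/4}, \tag{8}$$

$$F\ge mh^2+\eta/2\quad\text{outside }\mathcal M_{\le h}. \tag{9}$$

*Proof.* Take a smooth compactly supported $\tilde\eta$ equal to $\eta$ on $\mathcal M_{\le\tau/2}$. Replace $\eta$ by $\tilde\eta$, and $\mathrm{id}-\Pi$ by $\frac12\nabla\tilde\eta$. On $\mathcal M_{\le\tau/4}$, this changes the convolutions by at most

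$$C\,\mathbb E\big[1+h^2|\xi|^2;\ h|\xi|>\tau/4\big]=O(h^6).$$

Odd moments of $\xi$ vanish, and $\mathbb E\xi_i\xi_j\xi_k\xi_l=\kappa(\delta_{ij}\delta_{kl}+\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk})$. Taylor's theorem now gives the first two claims.

By (6), the function $\varphi=\frac12\Delta\eta$ satisfies

$$\varphi=D-\operatorname{tr}(I-A_v)^{-1}=m-\langle H,v\rangle-|A_v|^2+O(|v|^3).$$

On $\mathcal M$ we thus have $\varphi=m$ and $\nabla\varphi=-H$, and the trace of $\nabla^2\varphi$ over the normal space is $-2|\mathrm{II}|^2$. Its trace over the tangent space is $\Delta_{\mathcal M}\varphi-\langle H,\nabla\varphi\rangle=|H|^2$. Therefore

$$\Delta^2\eta=2|H|^2-4|\mathrm{II}|^2\quad\text{on }\mathcal M .$$

It follows that

$$F_0=|v|^2+mh^2-h^2\langle H,v\rangle+\tfrac{\kappa h^4}4\big(|H|^2-2|\mathrm{II}|^2\big)+h^2R_2+h^4R_1 .$$

Completing the square gives (7). Since $h^2|v|^2+h^4|v|\le C(h^2|w|^2+h^6)$, we obtain (8), which implies (9) within $\mathcal M_{\le\tau/4}$. Outside that tube, (9) follows from $\sqrt F\ge\rho-h\sqrt D$. ∎

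### B.2 Poisson sums

**Lemma B.2.** *Consider a sequence of parameters $\theta,n\ge1$ that converge in $[1,\infty]$ and satisfy $\min\{\theta,n\}=1$. Let $K\to\infty$, allowing $K=\infty$. Let $\{t_j\}$ be Poisson processes on $[0,\infty)$ whose mean functions $\nu(s)=\mathbb E\#\{j:t_j\le s\}$ satisfy, for some $u>0$,*

$$\nu(s)/n\to u\omega_d(2s)^{d/2}\ \text{ for each }s,\qquad c\,ns^{d/2}\mathbf 1_{s\le K}\le\nu(s)\le Cns^{d/2}.$$

*Let $G$ be $\theta^{-1}\log(n^{-1}\sum_je^{-\theta t_j})$, clipped to $[-K,K]$. Then $\mathbb EG$ has a finite limit that depends only on $u$ and the limits of $\theta$ and $n$. The limit is $\log((2\pi)^{d/2}u)$ if $n\to\infty$, and $-c_du^{-2/d}$ if $\theta\to\infty$.*

*Proof.* We have $e^G\le1+n^{-1}\sum_je^{-t_j}$, which has bounded mean. If $s<K$ and $G<-s$, then $[0,s]$ contains fewer than $n$ points. For large $s$, this has probability at most $e^{-cs^{d/2}}$. Thus $G$ is uniformly integrable, and it suffices to find its limit in law.

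If $n\to\infty$, then eventually $\theta=1$. The mean of $n^{-1}\sum_je^{-t_j}$ tends to $(2\pi)^{d/2}u$, and its variance is $O(1/n)$.

Otherwise $n\to n_\infty<\infty$. Write $t_j=\nu^{-1}(\Gamma_j)$, where the $\Gamma_j$ are the arrival times of a unit Poisson process. Almost surely,

$$t_j\to\tfrac12\big(\Gamma_j/(n_\infty u\omega_d)\big)^{2/d},\qquad t_j\ge c\,\Gamma_j^{2/d}.$$

For bounded $\theta$, the sum converges by dominated convergence. If $\theta\to\infty$, then eventually $n=1$, and the unclipped variable lies between $-t_1$ and $-t_1+\theta^{-1}\log\sum_je^{t_1-t_j}$. It converges to $-\lim t_1$, whose mean is $-c_du^{-2/d}$. ∎

For the process $\{|z|^2/2:z\in\mathcal P_{nu}\}$, with $K=\infty$, rescaling gives

$$\mathbb EG=\theta^{-1}\big(\psi(n\theta^{-d/2}u)-\log n\big). \tag{10}$$

The lemma therefore proves that $\psi$ is finite and continuous, and that (3) holds. For $u<u'$, construct $\mathcal P_u$ by thinning $\mathcal P_{u'}$. The sums $\Sigma_u$ that define $\psi$ then satisfy $\mathbb E[\Sigma_u/u\mid\mathcal P_{u'}]=\Sigma_{u'}/u'$. By strict concavity of the logarithm, $\psi(u)-\log u$ is strictly increasing.

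### B.3 Averaging the sample term

Put

$$\ell=\max\{\sigma,N^{-1/d}\},\qquad\theta=\ell^2/\sigma^2,\qquad n=N\ell^d,\qquad b=\log(1/\ell).$$

Then $\min\{\theta,n\}=1$, $n\theta^{-d/2}=N\sigma^d$ and $\theta\le\Lambda$. Define

$$g(y)=\frac1\theta\log\Big(\frac1n\sum_ie^{-\theta Q_y(x_i)/2\ell^2}\Big),\qquad \bar g(z)=\frac{\psi(N\sigma^dp(z))-\log n}\theta .$$

By (10) and Lemma B.2, $\bar g$ is uniformly bounded. Directly from the definitions,

$$q\propto\tilde q:=\exp\Big(-\frac{F-mh^2}{2\sigma^2}+\theta\,k*g\Big),\qquad \theta g\le db. \tag{11}$$

Whenever $\ell\to0$, (5) shows that with probability tending to one, every ball $B(z,b^2\ell)$ with $z\in\mathcal M$ contains at least $n$ points. On this event, (4) gives

$$g(y)\ge-\tfrac12\big(1+\rho(y)/\tau\big)b^4\qquad\text{for all }y\in\mathbb R^D. \tag{12}$$

**Lemma B.3.** *In the setting of Theorem 3.3,*

$$\theta\sup_{x\in\mathcal M_{\le h}}|k*g(x)-\bar g(\Pi x)|=o_{\mathbb P}(\Lambda).$$

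*Proof.* For indices with $\ell\le h^3$, (11) and (12) bound the left side by $C\theta b^4\le C\ell^{2/3}b^4h^4/\sigma^2=o(\Lambda)$. We may therefore assume that $\ell>h^3$, so that $bh\to0$. We show that the supremum is $o_{\mathbb P}(1)$.

*Poissonisation.* Adding points increases $g$. The sample can be coupled to lie between Poisson processes of intensities $(N\pm N^{2/3})\mu$, with probability tending to one. It thus suffices to treat each of these processes in place of the sample, keeping $\theta$, $n$ and $\ell$ unchanged. Let $\mathcal G$ be the event that there are at most $2N$ points, and that every ball $B(z,b^2\ell)$ contains at least $n$. Then $\mathbb P(\mathcal G)\to1$.

*Localisation.* For $y\in\mathcal M_{\le\tau/2}$, define $\tilde g(y)$ by retaining only the points in $B(\Pi y,b^3\ell)$ and clipping the result to $[-b^4,b^4]$. On $\mathcal G$, (4) shows that the discarded terms sum to at most $2Ne^{-\theta b^6/4}$, and the retained terms to at least $ne^{-3\theta b^4/4}$. The clipping is then inactive, and $g-\tilde g=o(1)$ uniformly. Set

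$$X(x)=\mathbb E_\xi\big[\tilde g(x+h\xi);\ |\xi|\le b\big].$$

On $\mathcal G$ we have $|g|\le C(1+\rho)b^4$. Since $b^4\,\mathbb E[1+|\xi|;|\xi|>b]=O(1/b)$, it follows that $k*g=X+o(1)$ uniformly on $\mathcal M_{\le h}$.

*Mean.* Take any sequences $x\in\mathcal M_{\le h}$ and $y\in B(x,bh)$. Pass to a subsequence along which $\theta$ and $n$ converge and $\Pi x\to z_0$. By (4) and the volume estimates, the retained values $Q_y(x_i)/2\ell^2$ satisfy the hypotheses of Lemma B.2, with $u=p(z_0)$ and $K=b^4$. By (10), $\bar g(\Pi x)$ has the same limit as $\mathbb E\tilde g(y)$. Hence $\mathbb EX(x)=\bar g(\Pi x)+o(1)$ uniformly.

*Concentration.* Partition $\mathcal M$ into the Voronoi cells $J$ of a maximal $b^3\ell$-separated set. Colour them with a bounded number of colours, so that cells of one colour are more than $2b^3\ell$ apart. Write $X(x)=\sum_JX_J$ according to the cell containing $\Pi(x+h\xi)$. Variables of one colour are independent. Also $|X_J|\le b^4\pi_J$, where

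$$\pi_J=\mathbb P_\xi\big(|\xi|\le b,\ \Pi(x+h\xi)\in J\big)\le Ch^{-D}(b^3\ell)^d(bh)^m=Cb^{3d+m}(\ell/h)^d .$$

Here we used (6) and the bounded density of $\xi$. Since $\sum_J\pi_J\le1$ and $\ell/h\le\ell^{a/(1+a)}$, Hoeffding's inequality gives

$$\mathbb P\big(|X(x)-\mathbb EX(x)|>\delta\big)\le C\exp(-\ell^{-c})$$

for each fixed $\delta>0$ and all large $N$.

Finally, $\nabla_yQ_y(x_i)=2(\Pi y-x_i)$ almost everywhere, so $g$ and $k*g$ are $C\ell^{-2}$-Lipschitz. The argument for the mean also shows that $\bar g\circ\Pi$ varies by $o(1)$ over distances $\ell^3$. A union bound over an $\ell^3$-net of $\mathcal M_{\le h}$ completes the proof. ∎

## Appendix C. Proofs of the main results

### C.1 Proof of Theorem 3.3

By (8), (11) and Lemma B.3, uniformly on $\mathcal M_{\le h}$,

$$\log\tilde q(z+v)=-(1+O(h^2))\frac{|w|^2}{2\sigma^2}+\frac{h^4}{\sigma^2}V(z)+\theta\bar g(z)+o_{\mathbb P}(\Lambda).$$

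Since $\sigma+h^2=o(h)$, integration over the normal space gives

$$\int_{|v|\le h}\tilde q(z+v)\det(I-A_v)\,\mathrm dv=(2\pi\sigma^2)^{m/2}\exp\Big(\frac{h^4}{\sigma^2}V(z)+\theta\bar g(z)+o_{\mathbb P}(\Lambda)\Big).$$

This proves the formula for $f$. It also shows that $\tilde q$ has mass at least $\sigma^me^{-C\Lambda}$ in $\mathcal M_{\le h}$, with probability tending to one. By (9) and (11), its mass outside is at most

$$\ell^{-d}\int_{\rho>h}e^{-\eta/4\sigma^2}\,\mathrm dx\le C\sigma^{-d}e^{-h^2/8\sigma^2}.$$

Both $\Lambda$ and $\log(1/\sigma)$ are $o(h^2/\sigma^2)$, because $h\to0$ and $\ell\le h^{1+a}$. The ratio of the outer mass to the inner mass therefore tends to zero. ∎

### C.2 Proof of Theorem 3.6

Put $r=N^{-1/d}$. Suppose the theorem fails. Along a subsequence, there are then deterministic choices of $k$ and $\sigma$ such that

$$W_1(q_j,\mu_j)=o_{\mathbb P}(r),\qquad j=0,1, \tag{13}$$

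where $q_j$ is built from a sample $S_j=\{x_i^j\}_{i\le N}$ of $\mu_j$. Let $\zeta\sim k$. Constants below depend on $k$ only through $K_0$.

We may assume that $\mathcal M$ affinely spans $\mathbb R^D$. Otherwise $\log\hat p_\epsilon$ splits into a function on the affine hull and a quadratic on its orthogonal complement. The marginal of $q_j$ on the hull is then of the form (2) with the projected kernel, and projection does not increase $W_1$.

We will use the following consequence of Markov's inequality, in which $G^s$ is the closed $s$-neighbourhood of a Borel set $G$:

$$q_j(G^s)\ge\mu_j(G)-W_1(q_j,\mu_j)/s. \tag{14}$$

**Step 1: the noise is below the sample spacing.** The function $\log q_j(x)+|x|^2/2\sigma^2$ is convex, being an average of log-sum-exp functions plus an affine function. For $|u|\le\sigma$, this gives

$$q_j(x)\le e^{1/2}\sqrt{q_j(x+u)\,q_j(x-u)}\le\tfrac12e^{1/2}\big(q_j(x+u)+q_j(x-u)\big).$$

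Average over $u\in B(0,\sigma)$ and integrate over $x\in\mathcal M_{\le\delta\sigma}$, where $\delta\le1$. We obtain

$$q_j(\mathcal M_{\le\delta\sigma})\le e^{1/2}\sup_x\frac{\operatorname{Leb}(\mathcal M_{\le\delta\sigma}\cap B(x,\sigma))}{\operatorname{Leb}(B(x,\sigma))}\le C\delta^m .$$

The last inequality holds because $\mathcal M\cap B(x,2\sigma)$ can be covered by $C\delta^{-d}$ balls of radius $\delta\sigma$. Taking $\delta$ small gives $W_1(q_j,\mu_j)\ge c\sigma$. By (13), $\sigma=o(r)$.

Now define

$$U_j(y)=2\sigma^2\log\sum_ie^{-Q_y(x_i^j)/2\sigma^2},\qquad\text{so that}\qquad q_j=Z_j^{-1}\exp\Big(\frac{k*U_j-F}{2\sigma^2}\Big).$$

We have $U_j\le2\sigma^2\log N$. Applying (5) at radius $r\log^2N$, and then (4), shows that with probability tending to one,

$$|U_j(y)|\le C(1+\rho(y))\,r^2\log^4N\qquad\text{for all }y\in\mathbb R^D,\ j=0,1. \tag{15}$$

**Step 2: the kernel concentrates at the origin.** Put $s=r^{1/(d+2)}$. We show that for each fixed $\delta>0$,

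$$\mathbb E\big[1+|\zeta|;\ |\zeta|>\delta\big]\le C_\delta\,s^{1/4}. \tag{16}$$

Let $\vartheta(x)=\mathbb E[x+\zeta-\Pi(x+\zeta)]$. For all $x$ and $x'$, we have $F(x')\le\mathbb E|x'+\zeta-\Pi(x+\zeta)|^2$. Taking $x'=x-\vartheta(x)$ gives

$$|\vartheta(x)|^2\le F(x)-\min F. \tag{17}$$

In particular, a minimiser $x^*$ of $F$ satisfies $\vartheta(x^*)=0$, so $|x^*|\le C$. Also $F$ is Lipschitz on bounded sets, uniformly in $k$.

Fix a realisation for which (15) holds and $W_1(q_0,\mu_0)\le r$. For $x\in\mathcal M$, (14) gives $q_0(B(x,2s))\ge cs^d-s^{d+1}$. On bounded sets, $k*U_0=o(s)$. Hence

$$cs^d\le\frac{q_0(B(x,2s))}{q_0(B(x^*,2s))}\le\exp\Big(-\frac{F(x)-\min F-Cs}{2\sigma^2}\Big).$$

Since $\sigma^2\log(1/s)=o(s)$, we obtain the deterministic bound $F\le\min F+Cs$ on $\mathcal M$. By (17), $|\vartheta|\le Cs^{1/2}$ there.

Let $y_+,y_-\in\mathcal M$ realise the diameter of $\mathcal M$, and put $y_\pm'=\Pi(y_\pm+\zeta)$. Expanding $|y'_\pm-y_\mp|^2\le|y_+-y_-|^2$ gives

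$$|y_\pm'-y_\pm|^2\le2\langle y_\pm-y_\pm',\,y_\pm-y_\mp\rangle .$$

Adding these two inequalities and taking expectations,

$$\mathbb E|y_+'-y_+|^2\le2\langle\vartheta(y_+)-\vartheta(y_-),\,y_+-y_-\rangle\le Cs^{1/2}.$$

By Cauchy–Schwarz, $F(y_+)=\mathbb E|\zeta+y_+-y_+'|^2\ge\mathbb E|\zeta|^2-Cs^{1/4}$. The same lower bound then holds for $\min F$. Consequently $\mathbb E\chi(\zeta)\le Cs^{1/4}$, where

$$\chi(u)=\int\big(|u|^2-\eta(x+u)\big)\,\mu_0(\mathrm dx)=\int\max_{x'\in\mathcal M}\big(2\langle u,x'-x\rangle-|x'-x|^2\big)\,\mu_0(\mathrm dx).$$

The function $\chi$ is convex and nonnegative, with $\chi(0)=0$. If $\chi(u)=0$, then every $x\in\mathcal M$ is a nearest point to $x+u$, so $u$ is normal to $\mathcal M$ everywhere. By connectedness, $\langle u,\cdot\rangle$ is constant on $\mathcal M$. Since $\mathcal M$ spans $\mathbb R^D$, this forces $u=0$. Convexity now gives $\chi(u)\ge c_\delta(1+|u|)$ for $|u|\ge\delta$, which proves (16).

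**Step 3: holes in one sample create an energy gap.** Let $p_0,p_1$ be the two densities. Choose $z_0,z_1\in\mathcal M$ and $\delta<\tau/4$ so that $p_1-p_0\ge c$ on $\mathcal M\cap B(z_0,5\delta)$ and $p_0-p_1\ge c$ on $\mathcal M\cap B(z_1,5\delta)$.

Draw the pairs $(x_i^0,x_i^1)$ independently from a maximal coupling. An unequal pair has $x_i^0\in\{p_0>p_1\}$ and $x_i^1\in\{p_1>p_0\}$. In particular, $S_0\cap B(z_0,5\delta)\subset S_1$.

For $z\in\mathcal M$, let $\mathcal E_0(z)$ be the event

$$S_1\cap B(z,r)\ne\emptyset,\qquad S_0\cap B(z,12r)=\emptyset,\qquad\sum_ie^{-|x_i^0-z|^2/r^2}\le r/\sigma .$$

Define $\mathcal E_1(z)$ by exchanging the samples. For $x\in\mathcal M\cap B(z_j,\delta)$, put

$$\alpha_j(x)=k\{\zeta:\ |\zeta|\le\delta\text{ and }\mathcal E_j(\Pi(x+\zeta))\text{ occurs}\},$$

and put $\alpha_j=0$ elsewhere.

Assume (15). Take $x\in\mathcal M\cap B(z_0,\delta)$, $|x'-x|\le r$ and $|\zeta|\le\delta$. Write $y=x'+\zeta$ and $z=\Pi(x+\zeta)$. Then $\rho(y)\le\tau/2$, $|z-z_0|\le3\delta$ and $|\Pi y-z|\le2r$. By (4), points outside $B(z_0,5\delta)$ have $Q_y\ge\delta^2/2$. Thus

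$$e^{U_0(y)/2\sigma^2}\le e^{U_1(y)/2\sigma^2}+Ne^{-\delta^2/4\sigma^2}\le2e^{U_1(y)/2\sigma^2},$$

where the last step uses (15). It follows that $U_1(y)-U_0(y)\ge-o(r^2)$.

Suppose also that $\mathcal E_0(z)$ occurs. Then (4) gives $U_1(y)\ge-\frac32(3r)^2$ and $Q_y(x_i^0)\ge|x_i^0-z|^2/8$ for all $i$. For large $N$,

$$e^{U_0(y)/2\sigma^2}\le\sum_ie^{-|x_i^0-z|^2/16\sigma^2}\le\frac r\sigma\,e^{144-9r^2/\sigma^2}.$$

So $U_0(y)\le-(18-o(1))r^2$, and $U_1(y)-U_0(y)\ge4r^2$.

By (15) and (16), the region $|\zeta|>\delta$ contributes $o(r^2)$ to $k*(U_1-U_0)(x')$. The argument is symmetric in the two samples. We conclude that, uniformly over $x\in\mathcal M\cap B(z_j,\delta)$ and $|x'-x|\le r$,

$$k*(U_{1-j}-U_j)(x')\ge\big(4\alpha_j(x)-o(1)\big)r^2,\qquad j=0,1. \tag{18}$$

**Step 4: both kinds of hole occur.** Fix $z\in\mathcal M\cap B(z_0,3\delta)$ and $z'\in\mathcal M\cap B(z_1,3\delta)$. Call a pair *bad* if $x_i^0\in B(z,12r)$ or $x_i^1\in B(z',12r)$. Each pair is bad with probability at most $C/N$, so with probability at least $c$ none is bad.

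Unequal pairs are never bad. A pair is unequal with $x_i^1\in B(z,r)$ with probability at least $c/N$, and likewise with $x_i^0\in B(z',r)$. Conditionally on there being no bad pair, the pairs remain independent. With conditional probability at least $c$, the first half of the sample therefore contains a pair of the first kind, and the second half a pair of the second kind.

The sums in $\mathcal E_0(z)$ and $\mathcal E_1(z')$ have bounded means, so they exceed $r/\sigma$ with probability $o(1)$. Hence $\mathbb P(\mathcal E_0(z)\cap\mathcal E_1(z'))\ge c$, uniformly in $z$ and $z'$. By Fubini's theorem and (16), there is $c_1>0$ with

$$\mathbb E\Big[\int\alpha_0\,\mathrm d\mu_0\int\alpha_1\,\mathrm d\mu_1\Big]\ge4c_1 .$$

Both integrals lie in $[0,1]$, so with probability at least $2c_1$ both are at least $2c_1$. On that event, the sets $G_j=\{\alpha_j\ge c_1\}$ satisfy $\mu_j(G_j)\ge c_1$. By (13) and (14), for all large $N$ there is a realisation on which (15) holds and $q_j(G_j^r)\ge c_1/2$ for both $j$.

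For this realisation, (18) gives

$$1\ge q_{1-j}(G_j^r)\ge\frac{Z_j}{Z_{1-j}}\,e^{c_1r^2/\sigma^2}\,q_j(G_j^r),\qquad j=0,1.$$

Multiplying the two inequalities yields $1\ge(c_1/2)^2e^{2c_1r^2/\sigma^2}$. This contradicts $\sigma=o(r)$. ∎

### C.3 Proof of Theorem 4.1

Write $\nabla\log\hat p_t(y)=(\hat x_t(y)-y)/2t$. Here $\hat x_t(y)=\sum_i\pi_ix_i$, with probability weights $\pi_i\propto e^{-Q_y(x_i)/4t}$. Put $t_0=h^{1/2}$.

**Step 1: smoothing is negligible until time $t_0$.** The Jacobian of $\hat x_t$ is the $\pi$-weighted covariance of the sample divided by $2t$, so its norm is at most $C/t$. At noise time $t$, the drift of (1) thus differs from the unsmoothed drift by at most $Ch/t^2$.

By Girsanov's theorem, the relative entropy between the two path laws up to time $T-t_0$ is at most $Ch^2/t_0^3\to0$. The law of $Y_{T-t_0}$ is therefore within $o(1)$ of $\hat p_{t_0}$ in total variation, and so converges to $\mu$.

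**Step 2: the denoiser is close to the projection.** By (5) at dyadic radii, with probability tending to one we have $\hat\mu(B(z,s))\ge cs^d$ for all $z\in\mathcal M$ and $s\in[h^{9/2},1]$. Let $y\in\mathcal M_{\le\tau/2}$ and $t\le t_0$. Using (4) and $\sum_i\pi_i\log(N\pi_i)\ge0$,

$$\tfrac12|\hat x_t(y)-\Pi y|^2\le\sum_i\pi_iQ_y(x_i)\le-4t\log\int e^{-Q_y/4t}\,\mathrm d\hat\mu\le\tfrac32s^2+4t\log\frac1{cs^d}.$$

Taking $s=\max\{\sqrt t,h^{9/2}\}$ gives $|\hat x_t(y)-\Pi y|\le C(t^{1/4}+h^{9/2})$. Both maps are bounded, and $\mathbb P(h|\xi|>\tau/4)=O(h^6)$. Lemma B.1 now yields

$$k*\hat x_t(y)-y=-\tfrac12\nabla F_0(y)+O(t^{1/4}+h^{9/2})\qquad\text{on }\mathcal M_{\le\tau/4}. \tag{19}$$

**Step 3: reduction to an ODE.** Set $t=t_0e^{-u}$ for $0\le u\le u_*:=\log(t_0/\epsilon)$, so that $h^4u_*\to L$. The path

$$x(u)=Y_{T-t}+\sqrt2\,(B_T-B_{T-t})$$

is differentiable, with derivative $k*\hat x_t(Y_{T-t})-Y_{T-t}$. With probability tending to one, $|x(u)-Y_{T-t}|\le t^{1/4}$ for all $u$, and $\rho(x(0))\le2t_0^{1/4}$. On this event, and until $x$ leaves $\mathcal M_{\le\tau/8}$, (19) gives

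$$x'=-\tfrac12\nabla F_0(x)+\mathsf e,\qquad|\mathsf e|\le C(t^{1/4}+h^{9/2}).$$

The integral of this error bound over $[0,u_*]$ is $O(t_0^{1/4}+h^{1/2})=o(1)$.

**Step 4: fast normal and slow tangential motion.** Use the coordinates $z,v,w$ of Lemma B.1. We have $\mathrm Dw=I-\mathrm D\Pi+O(h^2)$, and $(\mathrm D\Pi)^\top w=0$ because $w$ is normal. Thus $\nabla\frac12|w|^2=w+O(h^2|w|)$, and (7) gives

$$\tfrac12\nabla F_0=w-h^4\nabla(V\circ\Pi)+O(h^2|w|)+\tfrac12\big(h^2\nabla R_2+h^4\nabla R_1\big).$$

Since $|v|\le|w|+Ch^2$, the last term is $O(h^2|w|+h^4)$. Its tangential part is smaller. Indeed, $R_1$ vanishes on $\mathcal M$, so $P_z\nabla R_1=O(|v|)$. Also $\nabla R_2$ vanishes on $\mathcal M$, so the symmetric matrix $\nabla^2R_2(z)$ annihilates tangent vectors, and $P_z\nabla R_2=O(|v|^2)$. The tangential part is therefore $O(h^2|w|+h^6)$.

Using $z'=(I-A_v)^{-1}P_zx'$, we obtain, almost everywhere in $u$,

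$$|w|'\le-\tfrac12|w|+C(h^4+|\mathsf e|),\qquad z'=h^4\nabla_{\mathcal M}V(z)+O\big(h^2|w|+h^6+|\mathsf e|\big).$$

The first inequality gives $\sup_u|w|=o(1)$, so the path never leaves the tube. It also gives $\int_0^{u_*}|w|\,\mathrm du=O(1)$. The error in the second equation thus has integral $o(1)$.

The vector field $h^4\nabla_{\mathcal M}V$ is $Ch^4$-Lipschitz, and $h^4u_*$ is bounded. Grönwall's inequality gives $z(u_*)=\Phi_L(z(0))+o(1)$. Hence

$$Y_{T-\epsilon}=\Phi_L(\Pi Y_{T-t_0})+o_{\mathbb P}(1),$$

and Step 1 completes the proof. ∎

## Appendix D. Proofs of the corollaries

### D.1 Proof of Corollary 3.4

In part 1, $\Lambda$ is bounded. The claim follows from Theorem 3.3, the continuity of $\psi$ and (3).

In part 2, $\Lambda\to\infty$. We claim that, uniformly on $\mathcal M$,

$$\Lambda^{-1}\big(\psi(N\sigma^dp)-\log n+h^4V/\sigma^2\big)\to\gamma V-(1-\gamma)c_d\,p^{-2/d}.$$

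For $\lambda=0$, this follows from (3). For $\lambda>0$, we have $\gamma=1$, and $\psi(N\sigma^dp)-\log n$ is bounded. The limit is continuous. By Theorem 3.3, the supremum of $f$ outside $O$ is therefore exponentially smaller than its infimum on a small fixed ball about a maximiser. This proves part 2.

For part 3, sufficiency is part 1 with $(\beta,\lambda)=(0,\infty)$. For necessity, take $p\propto e^V$. In every other case of part 1, the ratio of the limiting density to $p$ is a strictly increasing function of $V$, and so is not constant. In part 2, pass to a subsequence along which $\gamma$ exists. The mass then concentrates on $\operatorname{argmax}V$, a proper closed subset of the support of $\mu$. ∎

### D.2 Proof of Corollary 3.5

Fix $h$. Since $\ell^2b^4\to0$, (11) and (12) show that $-2\sigma^2\log\tilde q\to F-mh^2$ locally uniformly, in probability. They also give the global bound $-2\sigma^2\log\tilde q\ge F-mh^2-o(1)$. As $F$ is continuous and grows quadratically, $q$ concentrates on its minimisers.

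By (8), $\min F\le mh^2-2h^4\max V+O(h^6)$. For small $h$, (8) and (9) then show that every minimiser $x$ lies in $\mathcal M_{\le h}$ and satisfies $V(\Pi x)\ge\max V-O(h^2)$. All minimisers therefore lie in the interior of $O$ once $h$ is small enough. ∎
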